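# The Learning Power of Belief Revision with a Bounded Boost

Claude

*Autonomous unpublished manuscript*

## Abstract

Spohn's version of Jeffrey conditioning and the "ratchet" method of Darwiche and Pearl keep refuted possibilities and demote them by an amount governed by a parameter $\alpha$. Kelly found that $\alpha=2$ is the critical value at which the ratchet can identify every identifiable set of outcome streams, and asked about problems that call for less than a complete empirical theory. This paper shows that the critical value for such problems is $3$. The ratchet can solve every question that is solvable in the limit if and only if $\alpha\geq 3$. Jeffrey conditioning can do so if $\alpha\geq4$ and cannot if $\alpha\leq 2$. The successful agents use only finite ranks and never forget an observation. The negative result holds for all ordinal-valued initial states.

## 1 Introduction

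Inquiry seldom aims at a theory that fixes every future observation. One may want to know whether a signal obeys a certain code, without hoping to predict the message. A method of belief revision ought to be able to settle such questions whenever they can be settled at all. It is also supposed to disturb the agent's epistemic state as little as possible. How much disturbance does learning require?

Kelly [8] [9] answered this question for the task of *identification*, in which the agent must eventually believe the complete truth about a stream of outcomes. He considered, among others, two methods with a boost parameter $\alpha$: the Jeffrey method $*_{J,\alpha}$ of Spohn [12] and the ratchet method $*_{R,\alpha}$ of Darwiche and Pearl [5]. With $\alpha=1$ both fail on very easy problems, because refuted possibilities return to the bottom of the ranking, a phenomenon he called *inductive amnesia*. With $\alpha=2$ both can identify the eventually constant Boolean streams, and the ratchet can identify every identifiable set of streams [8, Proposition 6 and the remark after it]. Only countable sets are identifiable, however. Problems that do not require a complete theory appear in Kelly's closing list of open questions.

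For these more general problems, Baltag, Gierasimczuk and Smets [2] proved that conditioning is *universal*: it can solve every solvable question. But conditioning discards refuted possibilities for good, which amounts to an infinite boost.¹ A finite boost faces a new difficulty. When an answer leaves uncountably many futures open, the agent may be surprised infinitely often, and every surprise can bring refuted possibilities closer to being believed.

It turns out that a small fixed boost is enough, although Kelly's value is not. **For finite $\alpha$, the ratchet is universal exactly when $\alpha\geq3$. The Jeffrey method is universal when $\alpha\geq 4$ and is not universal when $\alpha\leq2$.** The case of $*_{J,3}$ is left open.

The next two sections define the methods and the learning paradigm. Section 4 introduces a solvable question, and Section 5 shows that it defeats both methods when $\alpha\leq2$. Section 6 constructs successful initial states for all solvable questions.

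¹ The general axioms of belief revision are assessed from a learning theoretic standpoint in [10] [11]. Identification by conditioning, lexicographic revision and minimal revision is studied in [3], and minimal revision is examined further in [1].

## 2 Iterated Belief Revision

An *epistemic state* is a partial function $r$ from a set $W$ of worlds to ordinals, called *ranks*. Its *belief state* is $B(r)=\{w:r(w)=0\}$. For a proposition $E\subseteq W$ that meets $\mathrm{dom}(r)$, let $r(E)$ be the least rank of a world in $E$, and for $w\in E$ let $r(w|E)=-r(E)+r(w)$.

Throughout, $\alpha$ is a positive integer. Both methods preserve the domain of $r$, and on that domain they are defined as in [8]:

$$(r*_{R,\alpha}E)(w)=\begin{cases}r(w|E)&\text{if }w\in E\\ r(w)+\alpha&\text{otherwise,}\end{cases}$$

$$(r*_{J,\alpha}E)(w)=\begin{cases}r(w|E)&\text{if }w\in E\\ r(w|W-E)+\alpha&\text{otherwise.}\end{cases}$$

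Call $E$ a *surprise* if $E\cap B(r)=\emptyset$. The following facts hold for both methods.

* **(F1)** If $E$ is not a surprise, the new belief state is $B(r)\cap E$.
* **(F2)** If $E$ contains a world of finite rank, all finite ranks in $E$ fall by the same number $r(E)$, the *drop*, and infinite ranks in $E$ remain infinite. The drop is positive just in case $E$ is a surprise.
* **(F3)** The new rank of a world $w\notin E$ is at least $\alpha$ and at most $r(w)+\alpha$.

## 3 A Learning Paradigm for Arbitrary Questions

The worlds are the *outcome streams*, that is, the infinite sequences of natural numbers. Let $U$ be the set of all of them. The letters $\sigma,\tau,\rho$ denote finite sequences of outcomes, and juxtaposition denotes concatenation. Write $e|n$ for the initial segment of $e$ of length $n$, and $U_\sigma$ for the set of streams extending $\sigma$. Let

$$\sigma\triangleright w$$

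be the stream that begins with $\sigma$ and agrees with $w$ from position $|\sigma|$ on. The *closure* $\overline X$ of $X\subseteq U$ consists of the streams all of whose initial segments have extensions in $X$. The set $X$ is *closed* if $X=\overline X$.

As in [8], the outcomes are reported in order. The $n$th datum on stream $e$ is $[n,e(n)]$, where $[n,b]=\{w:w(n)=b\}$. For an agent $(r,*)$, let $r_\sigma$ be the state reached after the outcomes in $\sigma$ have been reported, and let $B_\sigma=B(r_\sigma)$. The agent *remembers the past* if $\emptyset\neq B_\sigma\subseteq U_\sigma$ for all $\sigma$.

A *question* is a partition $\Theta$ of an arbitrary nonempty set $K\subseteq U$. Its cells are *answers*, and $\Theta(e)$ is the answer containing $e$. The question is *solvable* if there is a function $L$ from finite sequences to answers such that, for each $e\in K$, we have $L(e|n)=\Theta(e)$ for all sufficiently large $n$. The agent $(r,*)$ *solves* $\Theta$ if, for each $e\in K$,

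$$\emptyset\neq B_{e|n}\subseteq\Theta(e)\quad\text{for all sufficiently large }n.$$

So the agent's beliefs must eventually be consistent and entail the true answer, as in [2]. They need not be right about matters that the question leaves open. When all answers are singletons, this is Kelly's notion of identification.

Say that $*$ *can solve* $\Theta$ if $(r,*)$ solves $\Theta$ for some $r$, and that $*$ is *universal* if it can solve every solvable question.

One consequence of success will be used repeatedly.

* **(F4)** Suppose that the agent solves $\Theta$ and that $e\in K$. Let $w\notin\Theta(e)$ agree with $e$ from position $n$ on and have finite rank $k$ after $e|n$. Then $k\geq1$, and the subsequent drops along $e$ sum to at most $k-1$.

Otherwise, by (F2), $w$ would reach rank $0$ and remain there forever.

## 4 Learning from Echoes

Imagine a device that transmits *digits* from $\{0,1,2\}$ in consecutive *blocks* of four. The *type* of a block is the sum of its digits modulo $3$. An infinite digit sequence is *legal* if

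* every block of type $1$ is followed by the block $0000$, and
* every block of type $2$ is followed by the block $1212$.

Blocks of type $0$ are called *free*, since anything may follow them. Both $0000$ and $1212$ are free.

The device also repeats its earlier digits, after a delay. Fix a function $\pi:\{8,9,\ldots\}\to\omega$ that takes every value infinitely often and satisfies $\pi(i)\leq i-8$. The *echo* at position $i$ is the digit at position $\pi(i)$, or $0$ if $i<8$. The outcome at position $i$ is a number from $1$ to $9$ that encodes the digit and the echo at that position. The outcome $0$ is a *blank*.

Let $C_0$ be the closed set of streams generated in this way from legal digit sequences. Because of the echoes, distinct members of $C_0$ differ at infinitely many positions. Hence a stream differs finitely from at most one member of $C_0$. The *echo question* has the following pairwise disjoint answers:

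1. the set $C_0$;
2. the set $C_1$ of streams without blanks that differ from a member of $C_0$ at exactly one position;
3. the set $C_2$ of streams without blanks that differ from a member of $C_0$ at finitely many positions, and at least two;
4. each singleton $\{p\}$, where $p$ results from replacing one outcome by a blank in a member of $C_0$ whose digits are eventually $0$.

Informally, the agent must say whether there are no, one, or several transmission errors. If a blank appears, it must identify the whole stream.

The question is solvable by enumeration, in the manner of Gold [6]. There are countably many answers. Each of $C_1,C_2$ is a countable union of closed sets of the form $\{\tau\triangleright w:w\in C_0\cap U_\sigma\}$ with $|\sigma|=|\tau|$, and the other answers are closed. List all these closed sets, and conjecture the answer that includes the first set compatible with the data. Each closed set that omits the true stream is eventually refuted, so the conjectures converge to the true answer.

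## 5 Negative Results

**Proposition 1** *If $\alpha\leq2$, then neither $*_{R,\alpha}$ nor $*_{J,\alpha}$ can solve the echo question.*

The idea is that an agent who believes $C_0$ is bound to be surprised when the data leave $C_0$. With $\alpha\leq 2$, this leaves it too little room to abandon its earlier predictions. These accumulate until the agent is undecided among infinitely many futures, and a blank then exposes it to amnesia.

Suppose, for a contradiction, that $(r,*)$ solves the echo question, where $*$ is one of the methods in the proposition and $r$ is any epistemic state.

A *node* is a finite initial segment of a member of $C_0$. A node is determined by its digits. If $\sigma$ is a node and $\beta$ is a digit string, let $\sigma\cdot\beta$ be the node whose digits are those of $\sigma$ followed by $\beta$, if there is one.

We begin with the locking argument of Blum and Blum [4]. Some node has the property that $\emptyset\neq B_\sigma\subseteq C_0$ for all nodes $\sigma$ extending it. If not, we could build a strictly increasing chain of nodes at which this condition fails, and the agent would fail on their union, which lies in $C_0$. Fix such a node and call the nodes extending it *locked*.

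**Lemma 1** *If $\sigma$ is locked, then $B_\sigma\subseteq U_\sigma$. If $e\notin C_0$ extends a locked node, then the datum following the longest node on $e$ is a surprise.*

*Proof.* If $w\in B_\sigma-U_\sigma$, then $w\in C_0$ and $\sigma\triangleright w\in C_1\cup C_2$, contrary to (F4). For the second claim, a longest node $\tau$ on $e$ exists because $C_0$ is closed. The next datum excludes all of $C_0\cap U_\tau$, which includes $B_\tau$. ∎

Say that a digit string $\beta$ is *anticipated* at a locked node $\sigma$ if $\sigma\cdot\beta$ exists and has an extension in $B_\sigma$. By Lemma 1 and (F1), this holds just in case $\sigma\cdot\beta$ exists and is reached from $\sigma$ without a surprise. Thus $\beta\gamma$ is anticipated at $\sigma$ just in case $\beta$ is anticipated at $\sigma$ and $\gamma$ is anticipated at $\sigma\cdot\beta$. Also, since $B_\sigma\subseteq C_0$, an anticipated string that completes a block of type $1$ or $2$ is still anticipated when the required next block is appended.

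**Lemma 2** *Let $a,a'$ be digits and let $|\beta|\leq7$. If $a\beta$ is anticipated at the locked node $\sigma$ and $\sigma\cdot a'\beta$ exists, then $\beta$ is anticipated at $\sigma\cdot a'$.*

*Proof.* We may assume that $a'\neq a$. Let $w\in B_\sigma$ extend $\sigma\cdot a\beta$, and let $e=(\sigma\cdot a')\triangleright w$. Then $w\in C_0$ and $e\in C_1$. The first eight echoes after $\sigma$ depend only on $\sigma$, so $e$ extends $\sigma\cdot a'\beta$.

By (F3), $w$ has rank $\alpha\leq2$ after $\sigma\cdot a'$. By (F4), at most one further surprise occurs along $e$. By Lemma 1, a surprise occurs after $\sigma\cdot a'\beta$. So none occurs while $\beta$ is being reported. ∎

Call a locked node *ripe* if it ends with a complete free block and both $0000$ and $1212$ are anticipated at it. The *current block* at a node is the block to which the next digit belongs.

**Lemma 3** *Let $\sigma$ be a locked node whose last complete block is free.*

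1. *Suppose that $\beta,\gamma$ are anticipated at $\sigma$, that $|\beta|\leq|\gamma|$, and that $\gamma$ does not run past the current block. Then every string $\delta$ obtained from $\gamma$ by replacing some digits with the corresponding digits of $\beta$ is anticipated at $\sigma$.*
2. *Suppose that $\beta_0,\beta_1,\beta_2$ complete the current block to blocks of types $0,1,2$, respectively. If each of $\beta_1,\beta_2$ is anticipated at $\sigma$ and differs from $\beta_0$ in exactly one place, then $\sigma\cdot\beta_0$ is ripe.*

*Proof.* For (1), use induction on $|\beta|$, the empty case being trivial. The first digit $d$ of $\delta$ begins $\beta$ or $\gamma$, so it is anticipated. All completions of the current block are legal. Hence, by Lemma 2, the remainders of both $\beta$ and $\gamma$ are anticipated at $\sigma\cdot d$. By the induction hypothesis, so is the remainder of $\delta$.

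For (2), the strings $\beta_10000$ and $\beta_21212$ are anticipated at $\sigma$. The nodes $\sigma\cdot\beta_00000$ and $\sigma\cdot\beta_01212$ exist, since $\beta_0$ completes a free block. Apply Lemma 2 at the place where $\beta_1$, respectively $\beta_2$, differs from $\beta_0$. At most seven digits follow that place. Hence $0000$ and $1212$ are anticipated at $\sigma\cdot\beta_0$. ∎

**Lemma 4** *There is a ripe node.*

*Proof.* Arithmetic on digits is modulo $3$. Choose a locked node $\sigma_0$ ending with a complete free block, and let $m=|\sigma_0|$. Some block $abcd$ is anticipated at $\sigma_0$. Choose $a'$ so that $a'bcd$ has type $1$, and put $b'=b+1$ and $c'=c+1$. Then $a'b'cd$ has type $2$ and $a'b'c'd$ is free. Let

$$\sigma_1=\sigma_0\cdot a'b',\qquad \sigma_2=\sigma_0\cdot a'b'c'd.$$

Apply Lemma 2 three times.

* The string $bcd$ is anticipated at $\sigma_0\cdot a'$. So some $v\in B_{\sigma_0\cdot a'}$ extends $\sigma_0\cdot a'bcd\,0000$.
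* The string $cd$, and therefore $cd\,1212$, is anticipated at $\sigma_1$.
* The string $d\,1212$ is anticipated at $\sigma_1\cdot c'$. So $1212$ is anticipated at $\sigma_2$.

We claim that at most one surprise occurs between $\sigma_2$ and $\sigma_2\cdot0000$.

Consider $e_1=\sigma_1\triangleright v\in C_1$. The world $v\in C_0$ has rank $\alpha$ after $\sigma_1$. By (F4), the later drops along $e_1$ sum to at most $\alpha-1$. Choose $N\geq m+8$ so large that $\emptyset\neq B_{e_1|N}\subseteq C_1$ and each of the positions $m+1,m+2$ is echoed at least twice before $N$. Pick $u\in B_{e_1|N}$.

If $u$ had been refuted at a position in $[m+2,N)$, its rank would have been at least $\alpha$ after the last such refutation, and it could not have returned to $0$. So $u$ agrees with $v$ on $[m+2,N)$, and

$$r_{\sigma_1}(u)\leq\alpha-1\leq1.$$

Of the two data leading from $\sigma_1$ to $\sigma_2$, only the first refutes $u$. Hence $r_{\sigma_2}(u)\leq3$.

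Let $\hat u$ be the member of $C_0$ that differs from $u$ at one position. For each of the positions $m+1,m+2$, the streams $\hat u$ and $v$ agree on at least one echo of that position. So $\hat u$ has the digits $b,c$ there, whereas $\sigma_2$ has $b',c'$. Therefore $e_2=\sigma_2\triangleright u$ belongs to $C_2$.

Since $u\in C_1$, (F4) allows at most two surprises along $e_2$ after $\sigma_2$. The stream $e_2$ extends $\sigma_2\cdot0000$, because it agrees with $v$ on $[m+4,m+8)$ and the echoes there depend only on $\sigma_0$. By Lemma 1, a surprise occurs after that node. This proves the claim.

So one of the two halves of $0000$ is reported without a surprise.

* Suppose that $00$ is anticipated at $\sigma_2$. Since $1212$ is too, Lemma 3(1) shows that $1012$ and $0212$ are anticipated there. By Lemma 3(2), $\sigma_2\cdot1212$ is ripe.
* Suppose that $00$ is anticipated at $\sigma_2\cdot00$. Two applications of Lemma 2 to $1212$ show that $12$ is anticipated there as well. By Lemma 3(1), so are $10$ and $02$. By Lemma 3(2), $\sigma_2\cdot0000$ is ripe. ∎

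*Proof of Proposition 1.* Let $\sigma$ be ripe. By Lemma 3(1), the blocks $1000$, $0200$, $1012$ and $0212$ are anticipated at $\sigma$. By Lemma 3(2), both $\sigma\cdot0000$ and $\sigma\cdot1212$ are ripe. By induction, every finite concatenation $\beta$ of the blocks $0000$ and $1212$ is anticipated at $\sigma$.

For nonempty such $\beta$, let $\tau(\beta)$ be $\sigma\cdot\beta$ with a blank substituted at position $|\sigma|$. The sequences $\tau(\beta(0000)^j)$, for $j\geq0$, are initial segments of a single stream $p$, and $\{p\}$ is an answer. For large $j$ the belief state is therefore $\{p\}$, and appending $1212$ then causes a surprise. Doing this three times yields a $\beta$ such that $\tau(\beta)$ contains three surprises after the blank.

Some $w\in B_\sigma$ extends $\sigma\cdot\beta$. It has rank $\alpha\leq2$ after the blank and satisfies all the remaining data of $\tau(\beta)$. By (F2), its rank falls three times, which is impossible. ∎

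## 6 Positive Results

One more unit of boost removes the obstacle for the ratchet, and does so for every solvable question.

**Proposition 2** *For each solvable question $\Theta$ there is an epistemic state $r$, with countable domain and finite ranks, such that $(r,*)$ solves $\Theta$ and remembers the past whenever $*$ is $*_{R,\alpha}$ with $\alpha\geq3$ or $*_{J,\alpha}$ with $\alpha\geq4$.*

Each finite history will carry a score and a finite list of forecasts. When its list is exhausted, its score rises, and it copies the forecasts of all histories of the same length with lower scores. This keeps it from falling far behind the histories that the data have refuted.² Some further forecasts are added so that the list contains streams from the right answer.

² Keeping pace with a changing pool of predictors is a familiar aim in online learning [7]. Kelly's initial states [8] [9] also protect memory by giving similar streams similar ranks, for instance by counting differences from a fixed stream.

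Fix a solvable question $\Theta$ on $K$, and a function $L$ witnessing solvability. Let

$$H_\sigma=\{w\in K\cap U_\sigma: L(w|k)=L(\sigma)\text{ for all }k\geq|\sigma|\}.$$

Two properties follow directly from the definition.

* **(H1)** If $\tau$ extends $\sigma$ and $U_\tau$ meets $H_\sigma$, then $H_\tau=H_\sigma\cap U_\tau$.
* **(H2)** For each $e\in K$ there is an $m$ with $e\in H_{e|m}\subseteq\Theta(e)$.

**Lemma 5** *Every nonempty finite $Y\subseteq U_\sigma$ is included in a finite $T\subseteq U_\sigma$ with the following properties.*

1. *If $H_\sigma\neq\emptyset$, then $T$ meets $H_\sigma$.*
2. *If $\tau$ extends $\sigma$ and $U_\tau$ meets both $T$ and $H_\sigma$, then either $U_\tau$ meets $T\cap H_\sigma$, or $T\cap U_\tau=\{y\}$ for some $y\in\overline{H_\sigma}-H_\sigma$.*

*Proof.* Choose $N\geq|\sigma|$ so that distinct members of $Y$ differ before $N$, and so that $U_{y|N}$ misses $H_\sigma$ for each $y\in Y-\overline{H_\sigma}$. For each $y\in Y$ and each $k$ with $|\sigma|\leq k\leq N$, add to $Y$ one member of $H_\sigma\cap U_{y|k}$, if there is one. Let $T$ be the result. The case $k=|\sigma|$ gives (1).

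For (2), suppose that $U_\tau$ misses $T\cap H_\sigma$. Then $T\cap U_\tau\subseteq Y-H_\sigma$. Moreover $|\tau|>N$, since otherwise a member of $H_\sigma\cap U_\tau$ would have been added. By the choice of $N$, the set $T\cap U_\tau$ has just one member, and that member lies in $\overline{H_\sigma}$. ∎

### Scores and forecasts

By recursion on length, we define a *score* $f(\sigma)\in\omega$ and a nonempty finite set $T_\sigma\subseteq U_\sigma$, and we designate certain sequences as *fresh*. We maintain the condition that, for each $j$, only finitely many sequences of a given length have score at most $j$.

Let $z$ be the everywhere $0$ stream. The empty sequence is fresh, its score is $0$, and its list is $\{z\}$.

Suppose that length $n$ has been treated. For $|\sigma|=n$, let $A_\sigma$ be the finite set consisting of the values $w(n)$ for $w\in T_\sigma$, together with the two least members of $\{w(n):w\in H_\sigma\}$, or all its members if there are fewer than two. Put

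$$\lambda_n(b)=\min\big(\{b\}\cup\{f(\sigma):|\sigma|=n,\ b\in A_\sigma\}\big).$$

Call $\sigma b$ fresh if $T_\sigma\cap U_{\sigma b}=\emptyset$. Let $\epsilon(\sigma b)$ be $1$ if $\sigma b$ is fresh and $0$ otherwise, and define

$$f(\sigma b)=\max\{f(\sigma)+\epsilon(\sigma b),\ \lambda_n(b)\}.\tag{1}$$

If $\sigma b$ is not fresh, then $b\in A_\sigma$, so $f(\sigma b)=f(\sigma)$. Thus the score rises exactly at fresh sequences. Also,

$$f(\sigma b)\leq f(\sigma)+1\quad\text{if }b\in A_\sigma\cup\{0,1\}.\tag{2}$$

The purpose of $\lambda_n$ is to preserve the finiteness condition. If $f(\sigma b)\leq j$, then $f(\sigma)\leq j$ and $\lambda_n(b)\leq j$. The latter implies that $b\leq j$, or that $b\in A_\tau$ for one of the finitely many $\tau$ of length $n$ with $f(\tau)\leq j$. So there are only finitely many such $\sigma b$.

If $\sigma b$ is not fresh, let $T_{\sigma b}=T_\sigma\cap U_{\sigma b}$. Treat the fresh sequences $\tau$ of length $n+1$ in order of increasing score. Obtain $T_\tau$ by applying Lemma 5 at $\tau$ to the finite set

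$$\{\tau\triangleright z\}\ \cup\ \{\tau\triangleright w:\ w\in T_{\tau'},\ |\tau'|=|\tau|,\ f(\tau')<f(\tau)\}.\tag{3}$$

This completes the recursion.

**Lemma 6** *For all $\sigma,\rho$ and all outcomes $b,b'$,*

$$f(\sigma b\rho)\leq f(\sigma b'\rho)+c,\qquad\text{where }c=\max\{1,\ f(\sigma b)-f(\sigma)\}.$$

*Proof.* Write $\tau=\sigma b\rho$ and $\tau'=\sigma b'\rho$. By induction on $\rho$ we prove the inequality together with this supplement: if equality holds, then $\tau\triangleright w\in T_\tau$ for every $w\in T_{\tau'}$.

For empty $\rho$, we have $f(\sigma b)\leq f(\sigma)+c\leq f(\sigma b')+c$. If equality holds, then $f(\sigma b)>f(\sigma b')\geq f(\sigma)$. So $\sigma b$ is fresh, and (3) gives the supplement.

Now append an outcome $d$. If $f(\tau)=f(\tau')+c$, the supplement shows that $\tau d$ can be fresh only if $\tau'd$ is fresh. Otherwise $f(\tau)+1\leq f(\tau')+c$. In both cases

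$$f(\tau)+\epsilon(\tau d)\leq f(\tau')+\epsilon(\tau'd)+c.$$

By (1), it follows that $f(\tau d)\leq f(\tau'd)+c$.

Suppose that equality holds here. If $\tau d$ is fresh, (3) gives the supplement, since $c\geq1$. If it is not, then

$$f(\tau)=f(\tau'd)+c\geq f(\tau')+c\geq f(\tau).$$

So $\tau'd$ is not fresh either, and equality held for $\tau,\tau'$. The new lists are obtained by restricting the old ones to the outcome $d$, so the supplement is inherited. ∎

### The initial state

A *forecast* is a member of some $T_\tau$. There are countably many forecasts. If $w\in T_\tau$, then no initial segment of $w$ longer than $\tau$ is fresh. Call the longest fresh initial segment of $w$ its *origin*, and let $f(w)$ be the score of the origin. A forecast $w\in U_\tau$ belongs to $T_\tau$ just in case $\tau$ extends its origin. Hence, for forecasts $w\in U_\tau$,

$$f(w)=f(\tau)\ \text{ if }w\in T_\tau,\qquad f(w)>f(\tau)\ \text{ otherwise.}\tag{4}$$

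Only forecasts will be ranked, by recursion on the length of the origin. The sole forecast with empty origin is $z$, and we set $r(z)=0$. For a forecast $w$ with origin $\sigma b$ there are four mutually exclusive cases.

* **(a)** If $w\in H_\sigma$, then $r(w)=f(w)$.
* **(b)** If $H_\sigma\cap U_{\sigma b}=\emptyset$ and some member of $T_\sigma$ has rank $f(\sigma)$, then $r(w)=f(w)$.
* **(c)** If $w\in\overline{H_\sigma}-H_\sigma$, then $r(w)$ is undefined.
* **(d)** Otherwise, $r(w)=f(w)+1$.

By (H1), Lemma 5(1) and case (a),

$$\text{if }\sigma b\text{ is fresh and }U_{\sigma b}\text{ meets }H_\sigma,\text{ then some member of }T_{\sigma b}\text{ has rank }f(\sigma b).\tag{5}$$

Write $g(\tau)=r(U_\tau)$.

**Lemma 7** *The number $g(\tau)$ is always defined, and:*

1. *$f(\tau)\leq g(\tau)\leq f(\tau)+1$;*
2. *$g(\sigma b)\leq g(\sigma)+1$ for $b\in\{0,1\}$;*
3. *$g(\sigma b\rho)-g(\sigma b)\leq g(\sigma b'\rho)-g(\sigma)+2$ for all $\sigma,\rho,b,b'$.*

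*Proof.* By (4), no world in $U_\tau$ has rank below $f(\tau)$. For part 1, it remains to find one of rank at most $f(\tau)+1$. Take $y\in T_\tau$. If $y$ is ranked, it will do. Otherwise $y\in\overline{H_\sigma}-H_\sigma$, where $\sigma b$ is the origin of $y$.

In that case choose $k\geq|\tau|$ with $T_{y|k}=\{y\}$, and choose $v\in H_\sigma\cap U_{y|k}$. Let $\rho$ be the longest common initial segment of the distinct streams $v$ and $y$. By (H1), $H_\rho=H_\sigma\cap U_\rho$. Its members take at least two values at position $|\rho|$, namely those of $v$ and $y$. So there is a $d\in A_\rho$, different from $y(|\rho|)$, such that $U_{\rho d}$ meets $H_\rho$. Since $T_\rho=\{y\}$, the sequence $\rho d$ is fresh. By (2), its score is $f(\rho)+1=f(\tau)+1$. Now (5) supplies the required world.

Part 2 follows from part 1 and (2), except when $\sigma b$ is fresh and $g(\sigma)=f(\sigma)$. In that case, by (4), some member of $T_\sigma$ has rank $f(\sigma)$. Either (5) or case (b) then gives a member of $T_{\sigma b}$ of rank $f(\sigma b)=g(\sigma)+1$.

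For part 3, let $c$ be as in Lemma 6. That lemma and part 1 give

$$g(\sigma b\rho)\leq g(\sigma b'\rho)+c+1.$$

We have $g(\sigma b)\geq g(\sigma)$ and, by part 1, $f(\sigma b)-f(\sigma)\leq g(\sigma b)-g(\sigma)+1$. Hence $c\leq g(\sigma b)-g(\sigma)+1$, and the claim follows. ∎

Let $M_\tau$ be the nonempty set of worlds of least $r$-rank in $U_\tau$. This is what the agent would believe if refuted worlds were discarded. The last two lemmas show that these beliefs solve the question, and that a bounded boost reproduces them.

**Lemma 8** *For each $e\in K$, we have $M_{e|n}\subseteq\Theta(e)$ for all sufficiently large $n$.*

*Proof.* Choose $m$ as in (H2), and let $H=H_{e|m}$. It suffices to show that $M_\tau\subseteq H$ for all sufficiently long $\tau=e|n$. We first prove that, for $n\geq m$,

$$\text{if }T_\tau=\{y\}\text{ and }y\in\overline H,\text{ then }M_\tau\subseteq H\cup\{y\}.\tag{6}$$

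Let $w\in M_\tau-\{y\}$. By (4) and Lemma 7(1),

$$f(\tau)+1\leq f(w)\leq r(w)=g(\tau)\leq f(\tau)+1,$$

so all these numbers are equal. The origin $\sigma b$ of $w$ properly extends $\tau$, and $f(\sigma)<f(\sigma b)=f(\tau)+1$. Thus $f(\sigma)=f(\tau)$, and $T_\sigma=\{y\}$. Since $r(w)=f(w)$, case (a) or case (b) applies to $w$. Case (b) would give $r(y)=f(\tau)<g(\tau)$, which is impossible. So $w\in H_\sigma$. As $\sigma$ is an initial segment of $y\in\overline H$, (H1) gives $H_\sigma\subseteq H$. This proves (6).

Suppose that $e$ has only finitely many fresh initial segments. Then the nonempty finite sets $T_{e|n}\subseteq U_{e|n}$ eventually form a decreasing sequence, so they eventually equal $\{e\}$. Since $e\in H$, (6) finishes this case.

Suppose instead that $e$ has infinitely many fresh initial segments. Let $n$ be so large that the longest fresh initial segment $\sigma b$ of $\tau=e|n$ has $|\sigma|\geq m$. By (H1), $H_\sigma=H\cap U_\sigma$ and $H_{\sigma b}=H\cap U_{\sigma b}$. Both sets contain $e$. The members of $T_\tau=T_{\sigma b}\cap U_\tau$ have origin $\sigma b$, and case (b) does not apply to them. So a member of $T_\tau$ has rank $f(\tau)$ just in case it lies in $H$.

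If $T_\tau$ meets $H$, then $M_\tau=T_\tau\cap H$ by (4). If it does not, Lemma 5(2) shows that $T_\tau=\{y\}$ with $y\in\overline H-H$. By case (c), $y$ is unranked. So (6) gives $M_\tau\subseteq H$. ∎

**Lemma 9** *If $*$ is one of the methods in Proposition 2, the agent $(r,*)$ has $B_\sigma=M_\sigma$ for every $\sigma$.*

*Proof.* We prove by induction on $\sigma$ that

* (i) $r_\sigma(w)=r(w)-g(\sigma)$ for all ranked $w\in U_\sigma$;
* (ii) $r_\sigma(U_{\tau\rho})>r_\sigma(U_{\sigma\rho})$ for all $\rho$ and all $\tau\neq\sigma$ with $|\tau|=|\sigma|$.

These statements, with $\rho$ empty, imply the lemma. They hold for empty $\sigma$, since $r(z)=0$.

Assume them for $\sigma$, and let the next datum be $E=[|\sigma|,b]$. By (ii), the least rank in $E$ is attained in $U_{\sigma b}$. By (i), the drop is therefore $g(\sigma b)-g(\sigma)$. This gives (i) for $\sigma b$.

One of $0,1$ differs from $b$. So (i) and Lemma 7(2) give $r_\sigma(U-E)\leq1$. Consequently each of the methods in question raises the rank of every world outside $E$ by at least $3$.

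To check (ii), let $\tau b'\neq\sigma b$, with $|\tau|=|\sigma|$. If $b'=b$, both sets being compared lie in $E$ and undergo the same drop, so the strict inequality is inherited. If $b'\neq b$, then

$$\begin{aligned}
r_{\sigma b}(U_{\tau b'\rho})&\geq r_\sigma(U_{\tau b'\rho})+3\\
&\geq r_\sigma(U_{\sigma b'\rho})+3\\
&=g(\sigma b'\rho)-g(\sigma)+3\\
&>g(\sigma b\rho)-g(\sigma b)\\
&=r_{\sigma b}(U_{\sigma b\rho}),
\end{aligned}$$

where the strict inequality is Lemma 7(3). ∎

*Proof of Proposition 2.* By Lemma 9, $B_\sigma=M_\sigma$ is always a nonempty subset of $U_\sigma$, so the agent remembers the past. By Lemma 8, it solves $\Theta$. ∎

Nothing depends on the use of a partial state. If all unranked streams are given rank $\omega$, their ranks remain infinite, since only finite numbers are ever subtracted. The belief states are then unchanged.

Since the echo question is solvable, Propositions 1 and 2 combine to give the main result.

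**Proposition 3** *Let $\alpha$ be a positive integer.*

1. *$*_{R,\alpha}$ is universal if and only if $\alpha\geq3$.*
2. *$*_{J,\alpha}$ is universal if $\alpha\geq4$, and is not universal if $\alpha\leq2$.*

## 7 Discussion

Together with Kelly's results, Proposition 3 shows that the ratchet passes two thresholds. At $\alpha=2$ it becomes able to identify every identifiable set of streams. At $\alpha=3$ it becomes able to solve every solvable question. In this paradigm no larger boost, and no other method, can solve more. In particular, a method that can find the complete truth whenever that is possible may still be unable to answer a solvable question about part of the truth.

The proof of Proposition 2 accounts for the three units. One covers the lag of the actual history behind a refuted history that makes better forecasts. A second lets the agent favor forecasts that belong to its current answer. The third keeps refuted worlds strictly above the bottom of the ranking. Proposition 1 shows that no choice of initial state saves any of them. The Jeffrey method is given a fourth unit because it may lower the refuted worlds by one before applying its boost.

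Whether that fourth unit is necessary is not settled here: the universality of $*_{J,3}$ is open. The initial state of Section 6 is also not constructed effectively, since it depends on which of the sets $H_\sigma$ are empty. It would be interesting to know which questions a computable agent can solve with a bounded boost, and which questions can be solved with $\alpha=2$.
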